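# A SHORT CONVERGENCE PROOF FOR A QUADRATIC $C^0$ INTERIOR PENALTY METHOD FOR STATE CONSTRAINED OPTIMAL CONTROL ON CONVEX POLYGONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the error estimate of Brenner, Sung and Zhang for a quadratic $C^0$ interior penalty method for an elliptic optimal control problem with pointwise state constraints. As in their work, the domain is a convex polygon, the two obstacles are $C^2$ functions separated from each other and from the boundary values, and the penalty parameter is sufficiently large. The energy error of the state and the $L_2$ error of the control are $O(h^\alpha)$ on shape regular meshes, where $\alpha\in(0,1]$ depends on the angles of the polygon, and $O(h)$ on suitably graded meshes. The proof uses no enriching operator, no intermediate obstacle problem and no multiplier measure. The only regularity results that it quotes concern the Poisson equation.

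**Key words.** Optimal control, Pointwise state constraints, Fourth order variational inequality, $C^0$ interior penalty method, Graded meshes

**AMS(MOS) subject classifications.** 65K15, 65N15, 65N30.

## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon, and fix $\beta>0$, $\gamma\ge0$ and $y_d\in L_2(\Omega)$. We are concerned with the problem (cf. [8]) of minimizing
$$\frac\gamma2\|y-y_d\|_{L_2(\Omega)}^2+\frac\beta2\|u\|_{L_2(\Omega)}^2$$
over the pairs $(y,u)\in H_0^1(\Omega)\times L_2(\Omega)$ for which $-\Delta y=u$ and $\psi_1\le y\le\psi_2$ in $\Omega$. The obstacles belong to $C^2(\Omega)\cap C(\bar\Omega)$, and
$$\psi_1<\psi_2\ \text{ in }\Omega,\qquad \psi_1<0<\psi_2\ \text{ on }\partial\Omega. \tag{1.1}$$

Write $V=H^2(\Omega)\cap H_0^1(\Omega)\subset C(\bar\Omega)$, and let $(\cdot,\cdot)$ be the $L_2(\Omega)$ inner product. On a convex polygon, $\Delta$ maps $V$ bijectively onto $L_2(\Omega)$ [16], and [17, Theorem 2.2.1]
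$$\int_\Omega D^2v:D^2w\,dx=(\Delta v,\Delta w)\qquad\forall v,w\in V. \tag{1.2}$$
The control can therefore be eliminated. Put $f=\gamma y_d$ and
$$\mathcal A(v,w)=\beta\int_\Omega D^2v:D^2w\,dx+\gamma(v,w),\qquad K=\{v\in V:\psi_1\le v\le\psi_2\}.$$
The closed convex set $K$ is nonempty by (1.1). The optimal state is the unique $\bar y\in K$ (cf. [18]) such that
$$\mathcal A(\bar y,y-\bar y)\ge(f,y-\bar y)\qquad\forall y\in K, \tag{1.3}$$
and the optimal control is $\bar u=-\Delta\bar y$. From here on $f$ may be any function in $L_2(\Omega)$.

Brenner, Sung and Zhang [5] discretized (1.3) by a quadratic $C^0$ interior penalty method with the constraints imposed at the vertices. Their main result [5, Theorem 5.1] bounds the energy error by $Ch^\alpha$ on quasi-uniform meshes and by $Ch$ on graded meshes (see Sect. 2.1 for $\alpha$ and the grading). Their proof passes through an intermediate obstacle problem and an enriching operator with values in the $\mathbb P_6$ Argyris space. It also relies on the $H^3_{\rm loc}$ and $C^2$ regularity theorems for fourth order obstacle problems [7, 12, 13].

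The simplest later analysis known to us is that of Brenner and Sung [4], surveyed in [1]. It replaces the intermediate problem by a Lagrange multiplier that is both a measure and an element of $H^{-1}(\Omega)$. It still takes the interior $H^3$ and $W^2_\infty$ regularity of $\bar y$ from [12, 13]. For interior penalty methods it also requires the construction of an enriching operator and the verification of four properties of that operator [1, (41)–(44)]. Both the enriching operator and the intermediate problem remain in use in recent work on related problems [14].

Our purpose is to prove the theorem of [5] without these tools. The argument rests on two observations about the residual $\mu=\mathcal A(\bar y,\cdot)-(f,\cdot)$.

First, $\mu$ extends to $H^1_0(\Omega)$, which contains the finite element space, and on that space it equals the residual of $\bar y$ in the discrete equations (Lemma 4.3). This holds despite the corner singularities, so finite element functions never have to be mapped into $H^2(\Omega)$.

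Second, the error caused by imposing the constraints only at the vertices is dominated on the contact set by a function whose $H^1$ norm is $O(h^2)$ (Lemma 4.4). This function is essentially the integral of $|D^2\bar y|$ over a moving disc of radius $h$. Hence we do not need to know that $D^2\bar y$ is locally bounded.

The inequality (1.3) enters only through a sign property of $\mu$. The same property gives a short proof that $\bar u\in H_0^1(\Omega)$, so no regularity theorem for variational inequalities is quoted.

Several ingredients come from earlier work.

- The first step in the proof of Theorem 5.1 is the usual one for variational inequalities [11]. Splitting off the piecewise linear interpolant and using $\mu\in H^{-1}(\Omega)$ on the remainder is taken from [1, 4].
- The regularity in Lemma 3.2 is known [5, 9, 12]. Our proof adapts the resolvent method of Brézis and Stampacchia [6] and the idea, going back to Frehse [12], of bounding an approximate Laplacian from one side at contact points.
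- The integration by parts in Lemma 4.3 is the standard consistency calculation. It was used in [22] for a frictional contact problem under the assumption of $H^3(\Omega)$ regularity.
- Sobolev exponents below 2 were used in [23] to treat singular solutions of second order problems by discontinuous Galerkin methods.

To our knowledge, the use of Lemma 4.3 for (1.3) and the argument of Lemma 4.4 are new.

Section 2 recalls the method and Sect. 3 studies the residual. Four estimates are prepared in Sect. 4 and combined in Sect. 5, and Sect. 6 comments on the scope of the argument. The regularity result needed for the Poisson equation is given in Appendix A.

Sobolev spaces are denoted as in [2]. We write $A\lesssim B$ if $A\le CB$, where $C$ depends only on the data of (1.3), the penalty parameter, the exponents in (2.1), the minimum angle of the mesh and, for graded meshes, the constant in (2.2). If also $B\lesssim A$, we write $A\approx B$.

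## 2. The Quadratic $C^0$ Interior Penalty Method

We describe the method of [5]. For background on $C^0$ interior penalty methods see [3, 10].

**2.1. Triangulations.** Let $\mathcal T_h$ be a triangulation of $\Omega$ into closed triangles that satisfies a minimum angle condition. A triangle $T$ has diameter $h_T$ and center $c_T$, and $h=\max_Th_T$. The set of interior edges is $\mathcal E_h^i$, and an edge $e$ has length $|e|$.

Denote the corners of $\Omega$ by $p_1,\dots,p_L$ and their angles by $\omega_1,\dots,\omega_L$, and put $r_\ell(x)=|x-p_\ell|$. Fix exponents with
$$\alpha_\ell=1\ \text{ if }\omega_\ell\le\frac\pi2,\qquad 0<\alpha_\ell<\frac\pi{\omega_\ell}-1\ \text{ if }\omega_\ell>\frac\pi2. \tag{2.1}$$
As in [5], set $\alpha=\min_\ell\alpha_\ell$ and $\Phi=\prod_\ell r_\ell^{1-\alpha_\ell}$. We call $\mathcal T_h$ *graded* if
$$h_T\lesssim h\,\Phi(c_T)\qquad\forall T\in\mathcal T_h. \tag{2.2}$$
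Throughout the paper,
$$\tau=1\ \text{ for graded meshes},\qquad\tau=\alpha\ \text{ otherwise}. \tag{2.3}$$
This covers both the graded and the quasi-uniform meshes of [5].

**2.2. The Discrete Problem.** Let $e\in\mathcal E_h^i$ be shared by $T_-$ and $T_+$, let the unit normal $n_e$ point into $T_+$, and write $v_\pm=v|_{T_\pm}$. The jump and the average on $e$ are
$$[\![\partial_nv]\!]=\partial_{n_e}v_+-\partial_{n_e}v_-,\qquad\{\!\{\partial_n^2v\}\!\}=\tfrac12\big(\partial^2_{n_e}v_++\partial^2_{n_e}v_-\big).$$
Let $V_h\subset H_0^1(\Omega)$ be the space of continuous piecewise quadratic functions that vanish on $\partial\Omega$. With sums taken over $T\in\mathcal T_h$ and $e\in\mathcal E_h^i$, define
$$\begin{aligned}a_h(v,w)={}&\sum_T\int_TD^2v:D^2w\,dx+\sum_e\int_e\{\!\{\partial_n^2v\}\!\}[\![\partial_nw]\!]\,ds\\&+\sum_e\int_e\{\!\{\partial_n^2w\}\!\}[\![\partial_nv]\!]\,ds+\sum_e\frac\sigma{|e|}\int_e[\![\partial_nv]\!][\![\partial_nw]\!]\,ds\end{aligned} \tag{2.4}$$
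and $\mathcal A_h(v,w)=\beta a_h(v,w)+\gamma(v,w)$. The energy norm is given by
$$\|v\|_h^2=\beta\Big(\sum_T|v|^2_{H^2(T)}+\sum_e|e|^{-1}\|[\![\partial_nv]\!]\|^2_{L_2(e)}\Big)+\gamma\|v\|^2_{L_2(\Omega)}.$$

The Hessian of $v\in V_h$ is piecewise constant, so
$$\sum_e|e|\,\|\{\!\{\partial_n^2v\}\!\}\|^2_{L_2(e)}\lesssim\sum_T|v|^2_{H^2(T)}\qquad\forall v\in V_h, \tag{2.5}$$
with a constant determined by the minimum angle. Hence for every sufficiently large penalty parameter $\sigma$ we have
$$\mathcal A_h(v,v)\gtrsim\|v\|_h^2\qquad\forall v\in V_h. \tag{2.6}$$
We fix any $\sigma$ for which (2.6) holds.

Let $K_h$ consist of the $v\in V_h$ that satisfy $\psi_1\le v\le\psi_2$ at the vertices of $\mathcal T_h$. Let $\Pi_h$ and $I_h$ be the piecewise quadratic and piecewise linear nodal interpolation operators. Since $\Pi_h\bar y\in K_h$, the set $K_h$ is nonempty, and there is a unique $\bar y_h\in K_h$ with
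$$\mathcal A_h(\bar y_h,y_h-\bar y_h)\ge(f,y_h-\bar y_h)\qquad\forall y_h\in K_h. \tag{2.7}$$

We will use two standard estimates [2, Sect. 4.4], valid for $\zeta\in H^2(T)$:
$$\|\zeta-I_h\zeta\|_{H^1(T)}\lesssim h_T|\zeta|_{H^2(T)}, \tag{2.8}$$
$$\|\zeta-I_h\zeta\|_{L_\infty(T)}\lesssim\int_T|D^2\zeta|\,dx. \tag{2.9}$$
The second comes from the Bramble–Hilbert lemma and the two-dimensional embedding $W^2_1(T)\subset C(T)$.

## 3. The Residual of the Variational Inequality

For $v\in V$ define $\mu(v)=\mathcal A(\bar y,v)-(f,v)$. By (1.2),
$$\mu(v)=\beta(\bar u,-\Delta v)+(\gamma\bar y-f,v). \tag{3.1}$$

**3.1. A Sign Property.** By (1.1), the contact sets $Z_i=\{x\in\bar\Omega:\bar y(x)=\psi_i(x)\}$ are disjoint compact subsets of $\Omega$, possibly empty. Put $Z=Z_1\cup Z_2$, $s_1=1$ and $s_2=-1$. We fix $\theta\in C_0^\infty(\Omega)$ such that $|\theta|\le1$ and $\theta=s_i$ in a neighborhood of $Z_i$ for $i=1,2$.

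**LEMMA 3.1.** *If $v\in V$ and $\theta v\le0$ on $Z$, then $\mu(v)\le0$.*

*Proof.* For $\delta>0$, the function $w=\delta\theta-v$ is positive on $Z_1$ and negative on $Z_2$. Thus $\bar y-\psi_1$ has a positive lower bound on the compact set $\{w\le0\}$, and $\psi_2-\bar y$ has one on the compact set $\{w\ge0\}$. Consequently $\bar y+tw\in K$ for small $t>0$, and (1.3) gives $\mu(w)\ge0$. Now let $\delta\downarrow0$. $\square$

The derivatives of the obstacles may be unbounded near $\partial\Omega$, so we flatten the obstacles there:
$$\tilde\psi_1=\theta^2\psi_1+(1-\theta^2)\min_{\bar\Omega}\psi_1,\qquad\tilde\psi_2=\theta^2\psi_2+(1-\theta^2)\max_{\bar\Omega}\psi_2.$$
These functions belong to $C^2(\bar\Omega)$. The gaps $d_i=s_i(\bar y-\tilde\psi_i)\in H^2(\Omega)$ satisfy
$$d_i\ge s_i(\bar y-\psi_i)\ge0\ \text{ in }\bar\Omega,\qquad d_i=0\ \text{ on }Z_i. \tag{3.2}$$

**3.2. Regularity.** We apply the sign property to a regularization of $\bar u$.

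**LEMMA 3.2.** *We have $\bar u\in H_0^1(\Omega)$, $\bar y\in H^3_{\rm loc}(\Omega)$ and $\Phi|D^3\bar y|\in L_2(\Omega)$.*

*Proof.* For $\epsilon>0$, let $u_\epsilon\in H_0^1(\Omega)$ solve $u_\epsilon-\epsilon\Delta u_\epsilon=\bar u$. Then $\Delta u_\epsilon\in L_2(\Omega)$, so $u_\epsilon\in V$.

Let $M=\max_i\|\Delta\tilde\psi_i\|_{L_\infty(\Omega)}$. The function $w_i=d_i+\epsilon(M-s_iu_\epsilon)\in H^2(\Omega)$ is nonnegative on $\partial\Omega$, and
$$w_i-\epsilon\Delta w_i=d_i+\epsilon(M+s_i\Delta\tilde\psi_i)\ge0.$$
Testing with $\min(w_i,0)\in H_0^1(\Omega)$ shows that $w_i\ge0$. Since $d_i$ vanishes on $Z_i$, we get $s_iu_\epsilon\le M$ on $Z_i$.

Lemma 3.1 therefore applies to $u_\epsilon-M\theta$ and yields $\mu(u_\epsilon)\le M\mu(\theta)$. After substituting $\bar u=u_\epsilon-\epsilon\Delta u_\epsilon$ in (3.1), this reads
$$\beta|u_\epsilon|^2_{H^1(\Omega)}+\beta\epsilon\|\Delta u_\epsilon\|^2_{L_2(\Omega)}\le M\mu(\theta)+(f-\gamma\bar y,u_\epsilon).$$
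By the Poincaré inequality, the left side is bounded independently of $\epsilon$. So $u_\epsilon$ is bounded in $H_0^1(\Omega)$, while $u_\epsilon-\bar u=\epsilon\Delta u_\epsilon\to0$ in $L_2(\Omega)$ as $\epsilon\downarrow0$. Weak compactness gives $\bar u\in H_0^1(\Omega)$. The other two assertions follow from Lemma A.1, applied to $-\Delta\bar y=\bar u$. $\square$

We can now integrate by parts in (3.1):
$$\mu(v)=\beta(\nabla\bar u,\nabla v)+(\gamma\bar y-f,v). \tag{3.3}$$
Henceforth $\mu$ denotes the bounded linear functional on $H_0^1(\Omega)$ defined by (3.3).

**COROLLARY 3.1.** *If $v\in H_0^1(\Omega)\cap C(\bar\Omega)$ and $\theta v\le0$ on $Z$, then $\mu(v)\le0$.*

*Proof.* Take $\phi_k\in C_0^\infty(\Omega)$ converging to $v$ in $H^1(\Omega)$, and let $\rho_k$ be a sequence of mollifiers. For large $k$, the functions $v_k=\rho_k*(\theta^2v)+(1-\theta^2)\phi_k$ lie in $C_0^\infty(\Omega)$. They converge to $v$ in $H^1(\Omega)$, and $|v_k-v|\le\delta_k$ on $Z$ for some numbers $\delta_k\to0$. Lemma 3.1 gives $\mu(v_k-\delta_k\theta)\le0$, and we let $k\to\infty$. $\square$

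## 4. Preliminary Estimates

We measure the third derivatives of $\bar y$ in $L_1$ on each triangle. The triangles at the corners can then be treated like all the others. The grading of the mesh is used only in the first lemma.

**LEMMA 4.1.** *The solution $\bar y$ belongs to $W^3_1(\Omega)$, and $\sum_T|\bar y|^2_{W^3_1(T)}\lesssim h^{2\tau}$.*

*Proof.* If $r_\ell(c_T)\ge2h_T$, then $r_\ell\ge r_\ell(c_T)/2$ on $T$. Otherwise $T$ lies in the disc of radius $3h_T$ about $p_\ell$, on which the $L_2$ norm of $r_\ell^{\alpha_\ell-1}$ is $\lesssim h_T^{\alpha_\ell}$. In both cases
$$\|r_\ell^{\alpha_\ell-1}\|_{L_2(T)}\lesssim h_T\max\big(h_T,r_\ell(c_T)\big)^{\alpha_\ell-1}.$$
Since the corners are distinct and $\Omega$ is bounded, $\Phi^{-1}\approx\sum_\ell r_\ell^{\alpha_\ell-1}$ in $\Omega$. Hence, by (2.2) and (2.3),
$$\|\Phi^{-1}\|_{L_2(T)}\lesssim\min\big(h_T^\alpha,\,h_T/\Phi(c_T)\big)\lesssim h^\tau.$$
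The Cauchy–Schwarz inequality now gives $|\bar y|_{W^3_1(T)}\lesssim h^\tau\|\Phi D^3\bar y\|_{L_2(T)}$. Square, sum over $T$, and use Lemma 3.2. $\square$

In particular $D^2\bar y\in W^1_1(\Omega)$ has a single-valued $L_1$ trace on every edge. Thus (2.4) defines $a_h(\bar y,v)$ for $v\in V_h$.

**LEMMA 4.2.** *The interpolation error $\eta=\bar y-\Pi_h\bar y$ satisfies*
$$\|\eta\|_h\lesssim h^\tau\qquad\text{and}\qquad|\mathcal A_h(\eta,v)|\lesssim h^\tau\|v\|_h\quad\forall v\in V_h.$$

*Proof.* On a reference triangle, $W^3_1$ embeds in $H^2$, and the trace maps $H^1\to L_2$ and $W^1_1\to L_1$ are bounded. Since $\Pi_h$ reproduces quadratics, the Bramble–Hilbert lemma and scaling give
$$h_T^{-2}\|\eta\|_{L_2(T)}+|\eta|_{H^2(T)}+h_T^{-1/2}\|\nabla\eta\|_{L_2(\partial T)}+\|D^2\eta\|_{L_1(\partial T)}\lesssim|\bar y|_{W^3_1(T)}. \tag{4.1}$$
Together with Lemma 4.1, this proves the first estimate.

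By the Cauchy–Schwarz inequality and (2.5), every term of $\mathcal A_h(\eta,v)$ is bounded by $C\|\eta\|_h\|v\|_h$, except the one that comes from the second sum in (2.4). For that sum we use that $[\![\partial_nv]\!]$ is linear on $e$, so that its maximum norm is $\lesssim|e|^{-1/2}\|[\![\partial_nv]\!]\|_{L_2(e)}$. Then (4.1) and Lemma 4.1 give
$$\sum_e\int_e\big|\{\!\{\partial_n^2\eta\}\!\}[\![\partial_nv]\!]\big|\,ds\lesssim\Big(\sum_T\|D^2\eta\|^2_{L_1(\partial T)}\Big)^{1/2}\|v\|_h\lesssim h^\tau\|v\|_h.\qquad\square$$

The next identity takes the place of the enriching operator.

**LEMMA 4.3.** *For all $v\in V_h$ we have $\mathcal A_h(\bar y,v)-(f,v)=\mu(v)$.*

*Proof.* The divergence of $D^2\bar y\in W^1_1(\Omega)$ is $-\nabla\bar u$. With $n_T$ the outer normal of $T$, Green's formula gives
$$\sum_T\int_TD^2\bar y:D^2v\,dx=(\nabla\bar u,\nabla v)+\sum_T\int_{\partial T}(D^2\bar y\,n_T)\cdot\nabla v\,ds.$$

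On a boundary edge with unit tangent $t$ we have $\partial_tv=0$, so the integrand is $(\partial_n^2\bar y)(\partial_nv)$. This vanishes, because $\partial_n^2\bar y=-\bar u-\partial_t^2\bar y$ and both $\bar u$ and $\bar y$ have zero trace on the edge.

On an interior edge $\nabla v_+-\nabla v_-=[\![\partial_nv]\!]n_e$, since $v$ is continuous. The two adjacent triangles therefore contribute $-\int_e(\partial_n^2\bar y)[\![\partial_nv]\!]\,ds$. These contributions cancel the second sum in (2.4).

The last two sums in (2.4) vanish because $[\![\partial_n\bar y]\!]=0$. Hence $a_h(\bar y,v)=(\nabla\bar u,\nabla v)$, and comparison with (3.3) finishes the proof. $\square$

It remains to account for the fact that members of $K_h$ obey the constraints only at the vertices.

**LEMMA 4.4.** *For all $y_h\in K_h$ we have $\mu\big(I_h(\bar y-y_h)\big)\lesssim h^2$.*

*Proof.* Let $G=|\theta^2D^2\bar y|$, extended by zero to $\mathbb R^2$. By Lemma 3.2, $G$ is the Euclidean norm of an $H^1$ matrix field, so $G\in H^1(\mathbb R^2)$. The function
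$$G_h(x)=\int_{|z|\le h}G(x+z)\,dz$$
is continuous, and Minkowski's inequality gives
$$\|G_h\|_{H^1(\mathbb R^2)}\le\pi h^2\|G\|_{H^1(\mathbb R^2)}. \tag{4.2}$$

Put $v=I_h(\bar y-y_h)$. Let $x\in Z_i$, and let $T\in\mathcal T_h$ contain $x$. At the vertices of $T$ we have $s_i(\bar y-y_h)\le s_i(\bar y-\psi_i)\le d_i$ by (3.2). Since $I_h$ preserves inequalities and $d_i(x)=0$, the estimate (2.9) yields
$$\theta(x)v(x)\le(I_hd_i-d_i)(x)\lesssim h^2+\int_T|D^2\bar y|\lesssim h^2+G_h(x). \tag{4.3}$$
The last step is clear if $\theta^2=1$ on $T$. Otherwise $h$ is at least the fixed positive distance from $Z$ to $\{\theta^2\ne1\}$, and then $\int_T|D^2\bar y|\lesssim1\lesssim h^2$.

Let $C_*$ be the overall constant in (4.3) and set $b=C_*\theta\,(h^2+G_h)$. Then $v-b\in H_0^1(\Omega)\cap C(\bar\Omega)$ and $\theta(v-b)\le0$ on $Z$. By Corollary 3.1, (3.3) and (4.2),
$$\mu(v)\le\mu(b)\lesssim\|b\|_{H^1(\Omega)}\lesssim h^2.\qquad\square$$

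## 5. Convergence Analysis

The following theorem contains [5, Theorem 5.1].

**THEOREM 5.1.** *Let $\Omega$ be a bounded convex polygon, $\beta>0$, $\gamma\ge0$ and $f\in L_2(\Omega)$, and let $\psi_1,\psi_2\in C^2(\Omega)\cap C(\bar\Omega)$ satisfy (1.1). Suppose that the triangulations satisfy a minimum angle condition and that $\sigma$ is large enough for (2.6) to hold. Then the solutions of (1.3) and (2.7) satisfy*
$$\|\bar y-\bar y_h\|_h\le Ch^\tau$$
*with $C$ independent of $h$. Here $\tau=\alpha$ in general, and $\tau=1$ under the grading condition (2.2).*

*Proof.* Let $w=\Pi_h\bar y-\bar y_h$. Using (2.6), then (2.7) with $y_h=\Pi_h\bar y$, and then Lemma 4.3, we find
$$\begin{aligned}\|w\|_h^2\lesssim\mathcal A_h(w,w)&\le\mathcal A_h(\Pi_h\bar y,w)-(f,w)\\&=\mathcal A_h(\Pi_h\bar y-\bar y,w)+\mu(w-I_hw)+\mu(I_hw).\end{aligned}$$
The first term is $\lesssim h^\tau\|w\|_h$ by Lemma 4.2. The second is $\lesssim h\|w\|_h$ by (3.3) and (2.8). The third is $\lesssim h^2$ by Lemma 4.4, since $I_hw=I_h(\bar y-\bar y_h)$. As $h\lesssim h^\tau$, we obtain
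$$\|w\|_h^2\lesssim h^\tau\|w\|_h+h^{2\tau}.$$
Therefore $\|w\|_h\lesssim h^\tau$. Lemma 4.2 and the triangle inequality complete the proof. $\square$

The remaining error estimates of [5] can also be recovered without an enriching operator. Following [5], define the discrete control $\bar u_h\in V_h$ by $(\bar u_h,v)=(\nabla\bar y_h,\nabla v)$ for all $v\in V_h$.

**COROLLARY 5.1.** *Under the hypotheses of Theorem 5.1,*
$$\|\bar u-\bar u_h\|_{L_2(\Omega)}+|\bar y-\bar y_h|_{H^1(\Omega)}+\|\bar y-\bar y_h\|_{L_\infty(\Omega)}\lesssim h^\tau.$$

*Proof.* Let $\xi=\bar y-\bar y_h$ and $v\in H_0^1(\Omega)$. Integration by parts on each triangle and Theorem 5.1 give
$$\begin{aligned}|(\nabla\xi,\nabla v)|&=\Big|\sum_T\int_T(\Delta\xi)v\,dx+\sum_e\int_e[\![\partial_n\xi]\!]v\,ds\Big|\\&\lesssim h^\tau\Big(\|v\|^2_{L_2(\Omega)}+\sum_e|e|\,\|v\|^2_{L_2(e)}\Big)^{1/2}.\end{aligned} \tag{5.1}$$

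For the control we argue as in [5]. Let $Q_h$ be the $L_2$ projection onto $V_h$. For $v\in V_h$ we have $(\nabla\xi,\nabla v)=(Q_h\bar u-\bar u_h,v)$, and by scaling the right side of (5.1) is $\lesssim h^\tau\|v\|_{L_2(\Omega)}$. Hence $\|Q_h\bar u-\bar u_h\|_{L_2(\Omega)}\lesssim h^\tau$. Moreover $\|\bar u-Q_h\bar u\|_{L_2(\Omega)}\lesssim h|\bar u|_{H^1(\Omega)}$, because $\bar u\in H_0^1(\Omega)$ [21].

For general $v\in H_0^1(\Omega)$ and an edge $e$ of $T$, the scaled trace inequality reads
$$|e|\,\|v\|^2_{L_2(e)}\lesssim\|v\|^2_{L_2(T)}+h_T^{4/3}\|\nabla v\|^2_{L_{3/2}(T)}.$$
We insert this in (5.1) and use the inequality $\|\cdot\|_{\ell_2}\le\|\cdot\|_{\ell_{3/2}}$ and the Sobolev inequality. The result is
$$|(\nabla\xi,\nabla v)|\lesssim h^\tau\|\nabla v\|_{L_{3/2}(\Omega)}. \tag{5.2}$$
The choice $v=\xi$ gives the $H^1$ estimate.

By (5.2) and the Hahn–Banach theorem, $\Delta\xi=\operatorname{div}F$ for a vector field $F$ with $\|F\|_{L_3(\Omega)}\lesssim h^\tau$. In two dimensions an $H_0^1$ solution of this equation satisfies $\|\xi\|_{L_\infty(\Omega)}\lesssim\|F\|_{L_3(\Omega)}$ [15, Theorem 8.16]. $\square$

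## 6. Concluding Remarks

The method and the rates are those of [5], where numerical experiments can be found. Those experiments suggest faster convergence of the state in $H^1(\Omega)$ and $L_\infty(\Omega)$, which we do not prove.

The argument uses the setting in three ways. Convexity and the boundary conditions of the simply supported plate reduce the regularity of $\bar y$ to that of the Poisson equation. The inclusion $V_h\subset H_0^1(\Omega)$ allows $\mu$ to act on finite element functions. Finally, the embeddings behind (2.9) and (4.1) are two-dimensional. We make no claim for clamped plates, for discontinuous elements such as the Morley element, or for three-dimensional domains.

## APPENDIX

## A. Elliptic Regularity for the Poisson Equation

We quote the following case of Kondrat'ev's theorem for the Dirichlet Laplacian on a polygon ([19]; see also [20, Chap. 6]).

*Let $0\le a_\ell<(\pi/\omega_\ell)-1$ for $1\le\ell\le L$. Suppose that $z\in H_0^1(\Omega)$, that $-\Delta z=g\in H^1_{\rm loc}(\Omega)$, and that*
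$$\Big(\prod_\ell r_\ell^{-a_\ell}\Big)g\in L_2(\Omega),\qquad\Big(\prod_\ell r_\ell^{1-a_\ell}\Big)|\nabla g|\in L_2(\Omega). \tag{A.1}$$
*Then $z\in H^3_{\rm loc}(\Omega)$ and $\big(\prod_\ell r_\ell^{1-a_\ell}\big)|D^3z|\in L_2(\Omega)$.*

**LEMMA A.1.** *If $z,g\in H_0^1(\Omega)$ and $-\Delta z=g$, then $z\in H^3_{\rm loc}(\Omega)$ and $\Phi|D^3z|\in L_2(\Omega)$.*

*Proof.* Take $a_\ell=\alpha_\ell$ if $\omega_\ell\ne\pi/2$, and $a_\ell=0$ if $\omega_\ell=\pi/2$. By (2.1) these exponents are admissible and at most 1. Hardy's inequality [16, Sect. 1.4.4] gives $g/\operatorname{dist}(\cdot,\partial\Omega)\in L_2(\Omega)$, so (A.1) holds. This proves the assertion outside arbitrarily small neighborhoods of the right-angled corners.

At a right-angled corner, extend $z$ and $g$ by odd reflection across both sides. Since their traces vanish, the extensions are $H^1$ functions on a disc about the corner, and they satisfy $-\Delta z=g$ weakly there. By interior regularity [15, Theorem 8.10], $z$ is an $H^3$ function on a smaller concentric disc. $\square$
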